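# Schrödinger Bridge Time-Series Drifts Beyond Bounded Support: Sharp Finite-Sample, Adaptive, and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazhar and Pham estimated the Schrödinger bridge time-series (SBTS) drift uniformly at the rate $(\log M/M)^{\beta/(2\beta+d)}$ from $M$ independent pairs with bounded support, and proved optimality up to a logarithm. We replace bounded support by an arbitrary radial tail bound under which the drift is defined, and determine the minimax uniform rate up to constants. The classical rate survives if and only if an explicit series converges. This covers all sub-Gaussian laws and gives phase transitions for exponential and polynomial tails.

One estimator attains the optimal rate without knowing the smoothness, the tails, or the density floor. Its bandwidth depends on the size of the response, and we show that a single bandwidth is suboptimal even for sub-Gaussian tails. The upper bounds also hold for one trajectory of a mixing Markov chain. In the original bounded-support model, our lower bounds close the logarithmic gap.

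## 1 Introduction

The SBTS model [8] generates a time series by a diffusion whose drift is a ratio of weighted conditional moments of the next observation. Mazhar and Pham [15] gave a finite-sample theory for the kernel plug-in estimator of this ratio. Their uniform bound requires bounded support and independent samples, and it differs from their lower bound by a logarithm. They point out that sub-Gaussian tails are not enough for their argument, and they leave single-trajectory estimation open.

**Problem and scope.** We keep the Hölder condition and the marginal-density floor of [15], imposed only on a bounded region of conditioning values. Neither observation has to be bounded. We ask for the best possible uniform error as a function of the tails of the next observation.

**Why this is nontrivial.** The bridge weight can grow exponentially in the response. A region with very little probability can then contribute much of the smoothing bias. Such a region needs a smaller bandwidth than the bulk, and a region that is rarer still should be discarded. The right choice depends on the unknown tails. There are of order $\log M$ bandwidths to select, and selecting each at its own confidence level would lose logarithmic factors.

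**Contributions.**

1. **The minimax rate for general tails.** We prove matching upper and lower bounds, including all logarithms (Theorems 4.2 and 4.7). They give a necessary and sufficient condition for the classical rate (Corollary 4.3).
2. **Adaptation to smoothness and tails.** A two-stage selector competes with every assignment of bandwidths to shells of the response (Theorem 4.6). It allows Markov dependence.
3. **Suboptimality of one bandwidth.** With any deterministic common bandwidth tending to zero, the estimator of [15] can lose a power of $M$ on classes where the classical rate is attainable (Proposition 4.5).
4. **The logarithm under bounded support.** The logarithm in [15] is necessary for uniform loss. For the pointwise risk used there, it is the necessary price of adaptation (Corollary 4.8).

## 2 Related Work

The closest results are Theorem 4.2 and Corollaries 4.3 and 4.10 of [15]. Sheng, Song and Sun [17] prove Wasserstein convergence of a regularized SBTS generator. They allow unbounded support, but their Assumption 3.3 requires tails lighter than those of the Brownian reference. Bocchi [2] proves consistency of regularized kernel drifts for more general references. We are not aware of an earlier minimax rate for the SBTS drift with unbounded support.

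Tail-dependent rates are known for unconditional scores under integrated loss; see Yu and Yu [20] and the sharp results of Liu [14], where the tail class is known. Uniform kernel bounds with unbounded responses or dependent data are classical [5, 9]. There the bias is controlled by assuming that the regression function is smooth. Once the support is unbounded, $\beta$-smoothness of the regression function no longer follows from the Hölder condition of [15].

**Technical distinction from standard kernel theory.** Several ingredients are borrowed.

- Our basic selection rule is the Goldenshluger–Lepski rule [6, 12], in the one-sided form of [15, Appendix G.4].
- Empirical variance penalties, and slower rates caused by tails, appear in density estimation [7]. Varying bandwidths appear in [1, 13].
- The duality behind our rate is that of the modulus of continuity of Donoho and Liu [4].
- Lemma C.1 is a Markov-chain Bernstein bound of a known type [10, 11]. We combine it with the method of mixtures [16].
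- The logarithmic lower bounds follow the schemes of [18] and [3, 12].

What we add is the tail-dependent rate, the two-stage selector with one variance price shared by all shells, and a deviation bound that charges only a constant for each selected bandwidth.

## 3 Problem Setup and Estimator

Fix $s<u$, and put $\Delta=u-s$ and $\Delta(t)=u-t$. Let $(X_s,X_u)$ have law $\nu$ with density $p$ on $\mathbb R^d\times\mathbb R^d$. For a query $q=(t,x,\xi)$ define

$$F_q(y)=\exp\Big\{-\frac{|y-x|^2}{2\Delta(t)}+\frac{|y-\xi|^2}{2\Delta}\Big\},\qquad g(q)=(g_1(q),g_2(q))=\int(1,y)F_q(y)p(\xi,y)\,dy .$$

The SBTS drift [8, 15] is

$$a^*(q)=\frac1{\Delta(t)}\Big(\frac{g_2(q)}{g_1(q)}-x\Big).\tag{1}$$

We observe pairs $W_m=(X_s^{(m)},X_u^{(m)})$, $1\le m\le M$, each with law $\nu$.

Let $B\subset\mathbb R^d$ be a bounded Borel set. Fix $R,\rho>0$ and $\eta\in(0,\Delta)$. Assume that the compact set $B_\rho=\{\xi\in B:\operatorname{dist}(\xi,\partial B)\ge\rho\}$ is nonempty, and put $h_0=\min(\rho,1)$. Throughout, $Q$ is either of

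$$Q^{\rm box}=[s,u-\eta]\times\{|x|\le R\}\times B_\rho,$$
$$Q^{\rm par}=\{(t,x,\xi):\ s\le t\le u-\eta,\ \xi\in B_\rho,\ |x-\xi|\le R\sqrt{t-s}\},$$

and $\|\cdot\|_Q$ is the supremum norm on $Q$. The first set is the query set of [15]. The second follows the diffusive spread of a path started at $\xi$, and it accommodates polynomial tails.

Put $\vartheta=(R+\max_{B_\rho}|\xi|)/\Delta$. We divide the response space into shells $A_k=\{r_{k-1}\le|y|<r_k\}$, $k\ge1$, with $r_0=0$ and the following parameters.

| $Q$ | radius $r_k$ | weight size $S_k$ | effective volume $v_k$ |
|---|---|---|---|
| $Q^{\rm box}$ | $k$ | $ke^{\vartheta k}$ | $k^{(d-1)/2}$ |
| $Q^{\rm par}$ | $2^k$ | $2^k$ | $2^{kd}$ |

**Selection rule.** Given real estimates $\hat T_0,\dots,\hat T_n$ and penalties $0\le\mathrm{pen}_0\le\dots\le\mathrm{pen}_n$, the rule returns $\hat T_{\hat\jmath}$, where $\hat\jmath$ is the first minimizer of

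$$\hat B_j+2\,\mathrm{pen}_j,\qquad \hat B_j=\max_{i\ge j}\big(|\hat T_j-\hat T_i|-2\,\mathrm{pen}_i\big)_+ .\tag{2}$$

**Shellwise kernel estimator.** Fix $M\ge3$, $\delta\in(0,1)$ and a kernel $K$. Write $K_h=h^{-d}K(\cdot/h)$ and $K_\infty=0$, so that the bandwidth $\infty$ discards a shell. Set

$$J=\min\{k:S_k\ge M\},\qquad \varsigma=M^{-d-2},\qquad \mathcal H=\{\infty\}\cup\{h_02^{-j}:0\le j\le\lceil\log_2(1/\varsigma)\rceil\}.$$

Let $\mathcal M$ be the set of powers of two in $[1,M]$, and let $Q_M\subset Q$ be a $\varsigma$-net of minimal cardinality. Put

$$\Lambda=J+\log\big(3(d+1)|\mathcal M||Q_M|/\delta\big).$$

Then $J\asymp\log M$ and $\Lambda\lesssim\log(M/\delta)$.

Fix $q\in Q_M$ and one of the $d+1$ coordinates $\phi(y)$ of $(1,y)F_q(y)$. For $k\le J$ and $h\in\mathcal H$, let $U_{k,h}(z,y)=\phi(y)\mathbf 1_{A_k}(y)K_h(z-\xi)$ and

$$\hat T_k(h)=\frac1M\sum_mU_{k,h}(W_m),\qquad \hat V_k(h)=\frac1M\sum_m\sum_{h'\in\mathcal H,\,h'\ge h}U_{k,h'}(W_m)^2 .$$

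For $\mu\in\mathcal M$, let $\mathcal H_k(\mu)=\{h\in\mathcal H:\|K\|_\infty h^{-d}\sup_{A_k}|\phi|\le\mu\}$. This set contains $\infty$.

1. For each $\mu$ and $k$, apply (2) to the estimates $\hat T_k(h)$, $h\in\mathcal H_k(\mu)$, in order of decreasing $h$, with penalties $\hat V_k(h)/\mu$. Let $\hat T^\mu$ be the sum of the outputs over $k\le J$.
2. Apply (2) to the estimates $\hat T^\mu$, in order of increasing $\mu$, with penalties $3000\,\mu\Lambda/M$. Call the output $\hat T$.

The $d+1$ outputs form $\hat g(q)$. Extend $\hat g$ to $Q$ by using a nearest net point. Define $\hat a$ by substituting $\hat g$ in (1) when $\hat g_1>0$ and $|\hat g_2|\le M\hat g_1$, and set $\hat a=0$ otherwise.

### 3.1 Assumptions

Let $\ell_\beta$ be the largest integer strictly below $\beta>0$. As in [15], the $\beta$-Hölder norm is the sum of the supremum norms of the derivatives of order at most $\ell_\beta$ and the $(\beta-\ell_\beta)$-Hölder seminorms of those of order $\ell_\beta$.

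**Assumption 3.1 (Kernel).** $K$ is bounded, is supported in the unit ball, and integrates to one. Its moments of orders $1,\dots,\ell_\beta$ vanish.

A kernel of order $\ell$ therefore serves for all $\beta\le\ell+1$.

**Assumption 3.2 (Pair law).** For constants $L,f_{\min}>0$ and a nonnegative sequence $\pi=(\pi_k)$ with $\sum_kS_k\pi_k<\infty$:

1. for every $y$, the function $p(\cdot,y)$ has $\beta$-Hölder norm at most $L$ on the interior of $B$;
2. $\int p(\xi,y)\,dy\ge f_{\min}$ for $\xi\in B$;
3. $\int_{A_k}p(\xi,y)\,dy\le\pi_k$ for $\xi\in B$ and $k\ge1$.

Call this class $\mathfrak P=\mathfrak P(\beta,L,f_{\min},\pi)$. With $\pi_k=L|A_k\cap B|$ it contains the class of [15], whose laws are supported on $B\times B$.

The condition $\sum_kS_k\pi_k<\infty$ is what makes (1) well defined. If it fails for a summable $\pi$, placing mass proportional to $\pi_k$ on the sets $E_k$ of Lemma A.1 makes $\int|y|F_q(y)p(\xi,y)\,dy$ infinite at some query.

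**Assumption 3.3 (Sampling).** $(W_m)$ is a stationary Markov chain whose transition operator satisfies $\|P\varphi\|_{L^2(\nu)}\le\frac12\|\varphi\|_{L^2(\nu)}$ for all centered $\varphi$.

The last assumption is used only for lower bounds.

**Assumption 3.4 (Slack).** $B_\rho$ is connected and has more than one point. For some $\lambda\in(0,1)$, the class $\mathfrak P(\beta,\lambda L,f_{\min}/\lambda,\lambda\pi)$ is nonempty.

**Remark 3.5 (One trajectory).** Independent pairs satisfy Assumption 3.3. Now let $(Z_i)$ be a stationary Markov chain whose $\tau$-step operator has norm at most $1/2$ on centered $L^2$ functions. The pairs $W_m=(Z_{m(\tau+1)},Z_{m(\tau+1)+1})$ also satisfy it, because consecutive pairs are $\tau$ steps apart and conditional expectations contract $L^2$. Our upper bounds thus apply to one trajectory of length $n$, with $M\asymp n/\tau$.

## 4 Main Results

Put

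$$\alpha=\frac{\beta}{2\beta+d},\qquad b=\frac{\beta}{\beta+d},\qquad \varepsilon_M=\frac{\log M}{M}.$$

The rate is given by the function $\omega$ defined by

$$\Phi(\mu)=\sum_{k\ge1}S_k\min\Big\{\pi_k,\ v_k^{1-b}\Big(\frac{S_k\pi_k}{\mu}\Big)^b\Big\},\qquad \omega(\varepsilon)=\inf_{\mu\ge1}\{\mu\varepsilon+\Phi(\mu)\}.\tag{3}$$

By dominated convergence, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Unless stated otherwise, constants depend only on $d,\Delta,B,R,\eta,\rho,K$ and the parameters of the class.

### 4.1 Deterministic ratio transfer

The first step is a variant of [15, Proposition 4.1].

**Proposition 4.1.** Suppose that at a query $q\in Q$ we have $g_1\ge D>0$, $|g_2|\le D'g_1$ and $|\hat g-g|\le D/2$. If $M\ge1+2D'$, then

$$|\hat a(q)-a^*(q)|\le\frac{2(1+D')}{\eta D}\,|\hat g(q)-g(q)|.$$

### 4.2 Finite-sample uniform bound

**Theorem 4.2 (Uniform bound).** Under Assumptions 3.1–3.3 there are $c_0,C>0$ with the following property. Let $\varepsilon=\log(M/\delta)/M$. If $\omega(\varepsilon)\le c_0$, then with probability at least $1-\delta$,

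$$\|\hat a-a^*\|_Q\le C\,\omega(\varepsilon).$$

With $\delta=M^{-2}$, we have $\sup_{\nu\in\mathfrak P}\mathbb E_\nu\|\hat a-a^*\|_Q\le C\omega(\varepsilon_M)$ for all large $M$.

**Corollary 4.3 (Criterion for the classical rate).** Suppose $\pi\ne0$, and let

$$\Theta=\sum_kS_k^{1+b}v_k^{1-b}\pi_k^b .$$

If $\Theta<\infty$, then $\omega(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$. If $\Theta=\infty$, then $\omega(\varepsilon)/\varepsilon^\alpha\to\infty$.

For bounded support the series has finitely many terms, and we recover the rate of [15]. Away from the initial time, the same estimator needs no tail bound.

**Corollary 4.4 (Arbitrary tails after the initial time).** Let $Q=Q^{\rm box}$ and $Q'=\{q\in Q:t\ge s+\eta\}$. Suppose Assumptions 3.1 and 3.3 and items 1–2 of Assumption 3.2 hold. If $\varepsilon=\log(M/\delta)/M\le c_0$, then $\|\hat a-a^*\|_{Q'}\le C\varepsilon^\alpha$ with probability at least $1-\delta$. Here the constants also depend on a radius $r$, which always exists, such that $\int_{|y|\le r}p(\xi,y)\,dy\ge f_{\min}/2$ on $B_\rho$.

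### 4.3 Suboptimality of a single bandwidth

Let $\hat a^{\rm NW}_h$ be the estimator of [15] with $h_1=h_2=h$. It substitutes in (1) the vector

$$\hat g^{\rm NW}_h(q)=\frac1M\sum_m(1,X_u^{(m)})F_q(X_u^{(m)})K_h(X_s^{(m)}-\xi).$$

**Proposition 4.5.** Suppose Assumptions 3.1 and 3.4 hold, the pairs are independent, and $\Theta<\infty$. Put $\mathcal B(h)=\max_kS_k\min(\pi_k,v_kh^\beta)$. There is $c>0$ such that, for all $M$ and all $h\le c$,

$$\sup_{\nu\in\mathfrak P}\mathbb P_\nu\Big(\|\hat a_h^{\rm NW}-a^*\|_Q\ge c\max\big\{\mathcal B(h),\ 1\wedge(Mh^d)^{-1/2}\big\}\Big)\ge\frac14 .$$

Section 5 evaluates this bound.

### 4.4 Adaptive oracle inequality and minimax optimality

For $q\in Q_M$ and a coordinate $\phi$, put $T_k=\int_{A_k}\phi(y)p(\xi,y)\,dy$ and

$$\mathrm{bias}_k(h)=\max_{h'\in\mathcal H,\,h'\le h}|\mathbb E\hat T_k(h')-T_k|,\qquad \Phi_\nu(\mu)=\sum_{k\le J}\min_{h\in\mathcal H_k(\mu)}\Big\{\mathrm{bias}_k(h)+\frac{\mathbb E\hat V_k(h)}{\mu}\Big\}.$$

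**Theorem 4.6 (Oracle inequality).** Suppose $K$ is bounded, the $T_k$ are finite, and Assumption 3.3 holds. With probability at least $1-\delta$, for all $q\in Q_M$ and all coordinates,

$$\Big|\hat T-\sum_{k\le J}T_k\Big|\le\min_{\mu\in\mathcal M}\Big\{35\,\Phi_\nu(\mu)+15000\,\frac{\mu\Lambda}{M}\Big\}.$$

In the next two statements the pairs are independent, and infima are over all estimators.

**Theorem 4.7 (Minimax rate).** Under Assumption 3.4 there is $c>0$ such that, for all large $M$,

$$\inf_{\tilde a}\sup_{\nu\in\mathfrak P}\mathbb P_\nu\big(\|\tilde a-a^*\|_Q\ge c\,\omega(\varepsilon_M)\big)\ge\frac14 .$$

Together with Theorem 4.2, this gives

$$\inf_{\tilde a}\sup_{\nu\in\mathfrak P}\mathbb E_\nu\|\tilde a-a^*\|_Q\asymp\omega\Big(\frac{\log M}{M}\Big).$$

The estimator $\hat a$ attains this rate without using $L$, $f_{\min}$ or $\pi$, for every $\beta$ allowed by the order of $K$.

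**Corollary 4.8 (Bounded support).** Let $\mathfrak P_0$ be the class of [15], under its compatibility conditions $f_{\min}<|B|^{-1}$ and $L>|B|^{-2}$. Let $Q=Q^{\rm box}$, and suppose $B_\rho$ has nonempty interior.

(a) We have $\inf_{\tilde a}\sup_{\mathfrak P_0}\mathbb E_\nu\|\tilde a-a^*\|_Q\asymp(\log M/M)^\alpha$.

(b) Let $\mathcal R_\nu(\tilde a)=\sup_{q\in Q}\mathbb E_\nu|\tilde a(q)-a^*(q)|$, and let $\nu_0$ be uniform on $B\times B$. If $\mathcal R_{\nu_0}(\tilde a)=O(M^{-\alpha'})$ for some $\alpha'>\alpha$, then $\sup_{\mathfrak P_0}\mathcal R_\nu(\tilde a)\ge c(\log M/M)^\alpha$ for large $M$. Here $c$ also depends on $\alpha'$.

The law $\nu_0$ belongs to these classes for every smoothness. Part (b) therefore applies to any estimator that is also rate-optimal, up to logarithms, at one larger value of $\beta$.

## 5 Examples

Put

$$\kappa_1=\vartheta\Big(2+\frac d\beta\Big),\qquad \kappa_2=2+\frac{d(d+1)}\beta,\qquad \chi=\frac{(1-b)(d-1)}2 .$$

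Appendix G derives the following rates from (3).

| Query set and tails | Range | Order of $\omega(\varepsilon_M)$ |
|---|---|---|
| $Q^{\rm box}$, sub-Gaussian: $\pi_k=C_\pi e^{-\kappa k^2}$ | $\kappa>0$ | $\varepsilon_M^\alpha$ |
| $Q^{\rm box}$, exponential: $\pi_k=C_\pi e^{-\kappa k}$ | $\kappa>\kappa_1$ | $\varepsilon_M^\alpha$ |
| | $\kappa=\kappa_1$ | $\varepsilon_M^\alpha(\log M)^{(1-\alpha)(2+b+\chi)}$ |
| | $\vartheta<\kappa<\kappa_1$ | $\big(\varepsilon_M^b(\log M)^\chi\big)^{1-\vartheta/\kappa}\log M$ |
| $Q^{\rm par}$, polynomial: $\pi_k=C_\pi r_k^{-\kappa}$ | $\kappa>\kappa_2$ | $\varepsilon_M^\alpha$ |
| | $\kappa=\kappa_2$ | $M^{-\alpha}\log M$ |
| | $1<\kappa<\kappa_2$ | $\varepsilon_M^{\beta(\kappa-1)/(\kappa(\beta+d)+d^2)}$ |

The nonemptiness condition in Assumption 3.4 holds when $f_{\min}<|B|^{-1}$ and $L,C_\pi$ are large. To see this, take the uniform law on $B\times A_1$.

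In all three rows with the classical rate, a single bandwidth misses that rate. For sub-Gaussian tails, the error in Proposition 4.5 is at least of order $M^{-\alpha}e^{c\sqrt{\log M}}$. In the other two rows it is at least of order $M^{-\beta'/(2\beta'+d)}$, where

$$\beta'=\beta\Big(1-\frac\vartheta\kappa\Big)\ \ \text{(exponential tails)},\qquad \beta'=\beta\,\frac{\kappa-1}{\kappa+d}\ \ \text{(polynomial tails)}.$$

## 6 Discussion and Limitations

The slower rates and Proposition 4.5 are worst-case statements. They come from laws whose tail density varies with $\xi$ as fast as the Hölder condition allows. Theorem 4.6 involves the actual biases and variances, so it also applies with better bounds to more regular laws.

We keep $\eta$ fixed and do not track the terminal singularity. The numerical constants are conservative, and we report no experiments and no central limit theorem. For one trajectory, an upper bound on $\tau$ must be known, and our lower bounds concern independent pairs. Memory that grows with the trajectory is not treated.

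## 7 Conclusion

Under the smoothness and floor conditions of [15], the tails determine the optimal uniform error of SBTS drift estimation through (3). Choosing one bandwidth for each shell of the response attains this error adaptively, with no logarithmic loss.

## Appendix A. Proof roadmap and auxiliary notation

This appendix records properties of the weight and of the rate. Appendices B–E prove the upper bounds, Appendix F proves the lower bounds, and Appendix G treats the examples. Write

$$\Psi_q(y)=(1+|y|)F_q(y),\qquad I_k=S_kv_k,\qquad w_k=\frac{\pi_k}{v_k},\qquad \gamma_k(\mu)=\min\{w_k,(S_kw_k/\mu)^b\}.$$

Then $\Phi(\mu)=\sum_kI_k\gamma_k(\mu)$. Since $S_k,v_k\ge1$, the sequence $(w_k)$ is bounded and $\sum_k\pi_k<\infty$.

### A.1 Bounds on the weight

**Lemma A.1.**

(i) For $q\in Q$, $\sup_{A_k}\Psi_q\le CS_k$ and $\int_{A_k}\Psi_q\le CI_k$.

(ii) For $q,q'\in Q$, $|\log F_q(y)-\log F_{q'}(y)|\le C(1+|y|)^2|q-q'|$.

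(iii) There are a point $\xi^*\in B_\rho$, queries $q(\xi)\in Q$ with last coordinate $\xi\in B_\rho$, and sets $E_k\subset A_k$ with $|E_k|\asymp v_k$, such that $r_kF_{q(\xi)}\ge cS_k$ on $E_k$ whenever $|\xi-\xi^*|\le1/k$.

(iv) For $\nu\in\mathfrak P$, $g_1\ge c$ and $|g|\le C$ on $Q$.

*Proof.* Expanding the squares gives

$$\log F_q(y)=\frac{(x-\xi)\cdot y}{\Delta}+\frac{|\xi|^2-|x|^2}{2\Delta}-\frac{(t-s)|y-x|^2}{2\Delta\,\Delta(t)}.\tag{4}$$

Differentiation in $q$ proves (ii).

On $Q^{\rm box}$, (4) gives $F_q(y)\le Ce^{\theta\cdot y}$ for some $|\theta|\le\vartheta$. The integral $\int_{A_k}e^{\theta\cdot y}dy=\int_{A_k}\cosh(\theta\cdot y)\,dy$ increases with $|\theta|$. Part (i) follows in polar coordinates from the bound

$$\int_{\mathbb S^{d-1}}e^{a\sigma_1}d\sigma\le C(1+a)^{-(d-1)/2}e^a,\qquad a\ge0 .$$

For (iii), choose $\xi^*\in B_\rho$ and $|x^*|=R$ with $x^*-\xi^*=\Delta\vartheta\,\mathbf e$, where $\mathbf e$ is a unit vector. Take $q(\xi)=(s,x^*,\xi)$ and $E_k=\{y\in A_k:\mathbf e\cdot y\ge|y|-1\}$. On the sphere of radius $r\ge1/2$, this condition cuts out a cap of area comparable to $r^{(d-1)/2}$. Hence $|E_k|\asymp v_k$, and (4) gives the lower bound on $F_{q(\xi)}$.

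On $Q^{\rm par}$, $F_q=1$ when $t=s$. For $t>s$, Cauchy–Schwarz gives

$$\frac{|y-\xi|^2}{\Delta}\le\frac{|y-x|^2}{\Delta(t)}+\frac{|x-\xi|^2}{t-s},$$

so $F_q\le e^{R^2/2}$. This proves (i). For (iii), take $q(\xi)=(s,\xi,\xi)$, $E_k=A_k$ and any $\xi^*$.

Finally, $|g|\le C\sum_kS_k\pi_k$ by (i). Choose $k_0$ with $\sum_{k>k_0}\pi_k\le f_{\min}/2$. Then $g_1\ge\frac12f_{\min}\inf\{F_q(y):q\in Q,\ |y|\le r_{k_0}\}>0$. ∎

### A.2 The rate function

Let $\pi\ne0$. The function $\Phi$ is positive, bounded, continuous and nonincreasing. For small $\varepsilon$ there is therefore a unique $\mu_\varepsilon\ge1$ with $\Phi(\mu_\varepsilon)=\mu_\varepsilon\varepsilon$, and $\mu_\varepsilon\to\infty$ as $\varepsilon\to0$. Considering $\mu\le\mu_\varepsilon$ and $\mu\ge\mu_\varepsilon$ in (3) gives the first relation below. The second follows from $\alpha=b/(1+b)$.

$$\Phi(\mu_\varepsilon)\le\omega(\varepsilon)\le2\Phi(\mu_\varepsilon),\qquad \Phi(\mu_\varepsilon)=\varepsilon^\alpha\big(\mu_\varepsilon^b\Phi(\mu_\varepsilon)\big)^{1-\alpha}.\tag{5}$$

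*Proof of Corollary 4.3.* By monotone convergence, $\mu^b\Phi(\mu)\uparrow\Theta>0$ as $\mu\to\infty$. Apply (5). ∎

## Appendix B. Deterministic ratio stability

*Proof of Proposition 4.1.* We have $\hat g_1\ge D/2$ and

$$\frac{\hat g_2}{\hat g_1}-\frac{g_2}{g_1}=\frac{(\hat g_2-g_2)-(g_2/g_1)(\hat g_1-g_1)}{\hat g_1}.$$

The norm of this vector is at most $2(1+D')|\hat g-g|/D\le1+D'$. Thus $|\hat g_2|\le M\hat g_1$, and $\hat a$ is given by the ratio. Divide by $\Delta(t)\ge\eta$. ∎

## Appendix C. Uniform kernel deviations

Assumption 3.3 is in force. Write $\nu G=\int G\,d\nu$ and

$$\mathcal L(G)=\exp\Big\{\sum_{m=1}^M(G(W_m)-\nu G)-9M\,\nu G^2\Big\}.$$

**Lemma C.1.** If $|G|\le1/8$, then $\mathbb E\mathcal L(G)\le1$.

*Proof.* Let $\bar G=G-\nu G$ and $D=e^{\bar G}$, viewed also as a multiplication operator. Norms are those of $L^2(\nu)$. By stationarity,

$$\mathbb E\prod_mD(W_m)=\nu\big((PD)^M1\big)\le\|PD\|^M .$$

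Splitting $D\varphi$ into its mean and its centered part gives

$$\|PD\varphi\|^2\le\tfrac34\big(\nu(D\varphi)\big)^2+\tfrac14\nu(D^2\varphi^2).$$

Let $\Xi(z)=3e^z/(4-e^z)$ and $\Gamma=\nu\,\Xi(2\bar G)$. By Cauchy–Schwarz, the first term on the right is at most $\Gamma\,\nu((1-D^2/4)\varphi^2)$. Hence $\|PD\|^2\le\max(\Gamma,1)$.

We have $\Xi(0)=1$, and $\Xi''(z)=12e^z(4+e^z)/(4-e^z)^3\le9$ for $|z|\le1/2$. Since $\nu\bar G=0$, Taylor's formula gives $\Gamma\le1+18\nu G^2$. Therefore $\|PD\|\le e^{9\nu G^2}$. ∎

A union bound over the bandwidths of all shells would cost $J\log\log M$. The next lemma costs only a multiple of $J$.

**Lemma C.2.** Let $G_{k,j}$, for $1\le k\le J$ and $0\le j\le n_k$, satisfy $|G_{k,j}|\le2^{j-n_k}$ and $G_{k,j}G_{k',j'}=0$ for $k\ne k'$. Put

$$Z_{k,j}=\sum_m(G_{k,j}(W_m)-\nu G_{k,j}),\quad H_{k,j}=\sum_{i\le j}G_{k,i}^2,\quad \hat{\mathsf V}_{k,j}=\sum_mH_{k,j}(W_m),\quad \mathsf V_{k,j}=\mathbb E\hat{\mathsf V}_{k,j}.$$

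Fix $z>0$, a set $\mathcal K\subset\{1,\dots,J\}$, and deterministic indices $j_k$ for $k\in\mathcal K$. With probability at least $1-3e^{-z}$,

$$\sum_k\max_j\big(|Z_{k,j}|-\hat{\mathsf V}_{k,j}\big)_+\le520(J+z),\qquad \sum_{k\in\mathcal K}\hat{\mathsf V}_{k,j_k}\le\frac54\sum_{k\in\mathcal K}\mathsf V_{k,j_k}+48z .$$

*Proof.* If $GG'=0$, then $\mathcal L(G+G')=\mathcal L(G)\mathcal L(G')$. Consider mixtures

$$\mathcal E_k=1+\sum_i\lambda_{k,i}\mathcal L(\tilde G_{k,i})$$

with deterministic weights $\lambda_{k,i}\ge0$ such that $1+\sum_i\lambda_{k,i}\le e^7$. Suppose $|\tilde G_{k,i}|\le1/8$, and that functions with different $k$ have zero product. Expanding $\prod_k\mathcal E_k$ and applying Lemma C.1 to each term gives $\mathbb E\prod_k\mathcal E_k\le e^{7J}$. By Markov's inequality,

$$\sum_k\log\mathcal E_k\le7J+z\quad\text{with probability at least }1-e^{-z}.\tag{6}$$

We use (6) twice, omitting the index $k$ when working in one shell.

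**1. The centered sums.** Put $c=1/20$ and

$$\mathsf v_j=M\nu G_j^2,\qquad \sigma_j^2=\min(1,4^{j-n}+\mathsf v_j),\qquad \lambda_j=\sigma_j^2e^{-c^2\mathsf V_j}.$$

Give weight $\lambda_j$ to each of the functions $\pm cG_j/\sigma_j$. They are bounded by $c$. Since $\mathsf V_j=\sum_{i\le j}\mathsf v_i$,

$$\sum_j\lambda_j\le\frac43+\int_0^\infty e^{-c^2v}\,dv<402,$$

so (6) applies. We have $\mathsf v_j/\sigma_j^2\le1+\mathsf V_j$ and $\log(1/\sigma_j)\le1/\sigma_j-1$. Keeping one term of the mixture therefore gives

$$\log\mathcal E\ge\frac{c|Z_j|-2}{\sigma_j}+2-10c^2\mathsf V_j-9c^2 .$$

If $c|Z_j|\ge2$, the right side is at least $c(|Z_j|-\mathsf V_j/2)-1$. Otherwise we use $\log\mathcal E\ge0$. In both cases $c(|Z_j|-\mathsf V_j/2)_+\le\log\mathcal E+2$. Hence, with probability at least $1-e^{-z}$,

$$\sum_k\max_j(|Z_{k,j}|-\mathsf V_{k,j}/2)_+\le20(9J+z).$$

**2. Lower bounds on the empirical variances.** Since $0\le H_j\le4/3$, we have $9M\nu(H_j/48)^2\le\mathsf V_j/192$. For each value taken by $\lfloor\mathsf V_j\rfloor$, retain the smallest index $j$ with that value. Give the function $-H_j/48$ the weight $e^{-\mathsf V_j/192}$. These weights sum to at most $193$, so (6) applies.

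For each retained index, $48\log\mathcal E\ge\mathsf V_j/2-\hat{\mathsf V}_j$. Because $\hat{\mathsf V}_j$ is nondecreasing, the same holds for every $j$ after adding $1/2$ to the left side. Hence, with probability at least $1-e^{-z}$,

$$\sum_k\max_j(\mathsf V_{k,j}/2-\hat{\mathsf V}_{k,j})_+\le J/2+48(7J+z).$$

Adding this to the bound of Step 1 proves the first inequality.

**3. Upper bounds on the empirical variances.** By Lemma C.1, $\log\mathcal L(\sum_{k\in\mathcal K}H_{k,j_k}/48)\le z$ with probability at least $1-e^{-z}$. With the variance bound at the start of Step 2, this gives the second inequality. ∎

## Appendix D. Adaptive selector and oracle inequality

The following comparison is standard; compare [15, Appendix G.4].

**Lemma D.1.** Suppose $|\hat T_j-T|\le\mathsf b_j+\mathrm{pen}_j$ for all $j$, where $\mathsf b_j\ge0$ is nonincreasing. Then the rule (2) satisfies $|\hat T_{\hat\jmath}-T|\le5\min_j(\mathsf b_j+\mathrm{pen}_j)$.

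*Proof.* The triangle inequality gives $\hat B_j\le2\mathsf b_j$. By the definition of $\hat\jmath$,

$$|\hat T_{\hat\jmath}-\hat T_j|\le\begin{cases}\hat B_{\hat\jmath}+2\,\mathrm{pen}_j\le\hat B_j+4\,\mathrm{pen}_j,&\hat\jmath\le j,\\ \hat B_j+2\,\mathrm{pen}_{\hat\jmath}\le2\hat B_j+2\,\mathrm{pen}_j,&\hat\jmath>j.\end{cases}$$

Add the bound on $|\hat T_j-T|$. ∎

*Proof of Theorem 4.6.* Fix $q$, $\phi$ and $\mu$. The finite elements of $\mathcal H_k(\mu)$, if any, are $h_02^{-j}$ for $0\le j\le n_k$. The functions $G_{k,j}=U_{k,h_02^{-j}}/\mu$ satisfy the hypotheses of Lemma C.2. Shells with no finite bandwidth have no stochastic error and are left out.

Let $h_k$ be deterministic minimizers in $\Phi_\nu(\mu)$, and put

$$\zeta_k=\max_{h\in\mathcal H_k(\mu)}\big(|\hat T_k(h)-\mathbb E\hat T_k(h)|-\hat V_k(h)/\mu\big)_+ .$$

Apply Lemma C.2 with $z=\Lambda-J$, multiply by $\mu/M$, and take a union bound over $(q,\phi,\mu)$. With probability at least $1-\delta$, for all these triples,

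$$\sum_k\zeta_k\le\frac{520\mu\Lambda}M,\qquad \sum_k\frac{\hat V_k(h_k)}\mu\le\frac54\sum_k\frac{\mathbb E\hat V_k(h_k)}\mu+\frac{48\mu\Lambda}M .$$

In shell $k$, Lemma D.1 applies with $\mathsf b(h)=\mathrm{bias}_k(h)+\zeta_k$. Summing over the shells gives

$$\Big|\hat T^\mu-\sum_{k\le J}T_k\Big|\le7\Phi_\nu(\mu)+\frac{3000\mu\Lambda}M .$$

The sets $\mathcal H_k(\mu)$ grow with $\mu$, so $\Phi_\nu$ is nonincreasing. Applying Lemma D.1 to the second stage finishes the proof. ∎

## Appendix E. Finite-sample bounds

Let $g^J$ be defined as $g$, with the integral restricted to $|y|<r_J$. Let $q'$, with last coordinate $\xi'$, be the net point used for $q$. Since $r_J\le2M$, Lemma A.1(ii) gives $|F_{q'}/F_q-1|\le C/M$ on $\{|y|<r_J\}$. Therefore

$$\begin{aligned}|\hat g(q)-g(q)|\le{}&|\hat g(q')-g^J(q')|+\frac CM\int\Psi_q\,p(\xi',y)\,dy\\&+\int_{|y|<r_J}\Psi_q\,|p(\xi,y)-p(\xi',y)|\,dy+\int_{|y|\ge r_J}\Psi_q\,p(\xi,y)\,dy .\end{aligned}\tag{7}$$

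The Hölder condition gives $|p(\xi,y)-p(\xi',y)|\le C\varsigma^{\beta\wedge1}\le C\varsigma^b$.

*Proof of Theorem 4.2.* Fix $\mu\in\mathcal M$. Write $\gamma_k=\gamma_k(\mu)$ and $\Omega=\sum_{k\le J}I_k\min(w_k,\varsigma^b)$.

**1. Bias and variance.** Let $\xi\in B_\rho$ and $h\le h_0$. Taylor's formula and Assumption 3.1 give

$$\Big|\int K_h(z-\xi)p(z,y)\,dz-p(\xi,y)\Big|\le Ch^\beta .$$

The tail bound gives $|\mathbb E\hat T_k(h)|+|T_k|\le CS_k\pi_k$. With Lemma A.1(i) and a geometric sum over $h'\ge h$, we obtain for all $h\in\mathcal H$

$$\mathrm{bias}_k(h)\le CI_k\min(w_k,h^\beta),\qquad \mathbb E\hat V_k(h)\le CI_kS_kw_kh^{-d}.\tag{8}$$

**2. Oracle bandwidths.** Put $h_*=(S_kw_k/\mu)^{1/(\beta+d)}$, so that $\gamma_k=\min(w_k,h_*^\beta)$. If $w_k\le h_*^\beta$, the choice $h=\infty$ contributes at most $CI_k\gamma_k$ to $\Phi_\nu(\mu)$.

Otherwise $S_kh_*^{-d}=\mu h_*^\beta/w_k<\mu$. Fix a constant $C_1$ with $\|K\|_\infty\sup_{A_k}|\phi|\le C_1^dS_k$. The smallest $h\in\mathcal H$ with $h\ge C_1h_*$ then belongs to $\mathcal H_k(\mu)$. There are two possibilities.

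- If $h=\infty$, then $h_*>h_0/C_1$. Since $(w_k)$ is bounded, $w_k\le C\gamma_k$, and the contribution is again at most $CI_k\gamma_k$.
- If $h$ is finite, then $h\le\max(2C_1h_*,\varsigma)$. By (8), the contribution is at most $CI_k\{\gamma_k+\min(w_k,\varsigma^b)\}$.

Thus $\Phi_\nu(\mu)\le C(\Phi(\mu)+\Omega)$.

**3. Remainders.** If $S_kw_k\ge M^{-d-1}$, then $S_kw_k/\mu\ge\varsigma$, and so $\min(w_k,\varsigma^b)\le\gamma_k$. The other shells contribute at most $M^{-d-1}\sum_{k\le J}v_k\le C/M$ to $\Omega$. Hence $\Omega\le\Phi(\mu)+C/M$.

For $k>J$ we have $S_k\ge M\ge\mu$, so $\gamma_k\ge\min(w_k,w_k^b)\ge cw_k$. The last three terms of (7) are therefore at most $C/M$, $C\Omega$ and $C\Phi(\mu)$, respectively.

**4. Conclusion.** We have $1/M\le\varepsilon$ and $\Lambda/M\le C\varepsilon$. On the event of Theorem 4.6,

$$\|\hat g-g\|_Q\le C\min_{\mu\in\mathcal M}\{\Phi(\mu)+\mu\varepsilon\}.$$

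If $\omega(\varepsilon)\le1/2$, the infimum in (3) is attained at some $\mu\le M/2$. Rounding it up to a power of two gives $\|\hat g-g\|_Q\le C\omega(\varepsilon)$. Also $1/M\le\omega(\varepsilon)\le c_0$. For small $c_0$, Lemma A.1(iv) and Proposition 4.1 give the first claim.

The error is always at most $CM$, and $\omega(3\varepsilon_M)\le3\omega(\varepsilon_M)$. Taking $\delta=M^{-2}$ gives the bound in expectation. ∎

*Proof of Corollary 4.4.* The sets $\{\xi\in B_\rho:\int_{|y|\le r}p(\xi,y)\,dy>f_{\min}/2\}$ are relatively open, increase with $r$, and cover $B_\rho$. By compactness one of them equals $B_\rho$. This provides $r$ and a lower bound on $g_1$.

For $t\ge s+\eta/2$, formula (4) gives $\Psi_q(y)\le Ce^{-c|y|^2}$. When $c_0$ is small, this range contains the net points used for $Q'$. Since $p\le L$, we have there

$$|g|\le C,\qquad \sum_k\mathrm{bias}_k(h)\le Ch^\beta,\qquad \sum_k\mathbb E\hat V_k(h)\le Ch^{-d}.$$

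Use Theorem 4.6 with $\mu\asymp\varepsilon^{\alpha-1}$ and $h\asymp\varepsilon^{1/(2\beta+d)}$ in every shell. This bandwidth is admissible because $h^{-d}/\mu\asymp\varepsilon^\alpha$ is small. The first term of (7) is then at most $C\varepsilon^\alpha$. The others sum to at most $C(M^{-1}+\varsigma^b+e^{-cJ^2})\le C\varepsilon^\alpha$. Apply Proposition 4.1. ∎

## Appendix F. Minimax lower bounds

We use three standard facts; see [19, Chapter 2]. In the first two, the targets under the sample laws $\mathbb P_i$ are at mutual distance at least $2D$, and an error means a loss of at least $D$.

- *Le Cam.* With two laws, every estimator makes an error with probability at least $(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))/2$ under one of them.
- *Fano.* Suppose $N\ge16$ and $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac14\log N$ for $1\le i\le N$ and some reference law $\mathbb P_0$. Then every estimator makes an error with probability at least $1/2$ under one of $\mathbb P_1,\dots,\mathbb P_N$.
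- *Data processing.* For every event $E$, $\mathbb P_1(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2$.

### F.1 Pivot and perturbations

Take a density $p_\circ$ in the class of Assumption 3.4. Let $\bar p$ be the probability density proportional to $\mathbf 1_B(\xi)\sum_kw_k\mathbf 1_{E_k}(y)$. Mix a small fixed proportion of $\bar p$ into $p_\circ$. The resulting density $p_0$ lies in $\mathfrak P(\beta,\lambda'L,f_{\min}/\lambda',\lambda'\pi)$ for some $\lambda'<1$, and

$$p_0\ge cw_k\quad\text{on }B\times E_k.\tag{9}$$

Fix a smooth function $\psi$, compactly supported in the open unit ball, with $\psi(0)=1$ and $\int\psi=\int K\psi=0$. It exists because evaluation at $0$ is not a linear combination of these two integral functionals. The condition involving $K$ is used only for Proposition 4.5.

**Lemma F.1.** There is $c_1>0$ with the following property. Let $0<\sigma\le c_1$, $\xi_0\in B_\rho$, $0<h_k\le h_0$ and $0\le\gamma_k\le\min(w_k,h_k^\beta)$. Suppose $|\xi_0-\xi^*|\le1/k$ whenever $\gamma_k>0$. Then, for some sign function $\mathsf s(y)$, the density

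$$p_1(\xi,y)=p_0(\xi,y)+\sigma\,\mathsf s(y)\sum_k\gamma_k\,\psi\Big(\frac{\xi-\xi_0}{h_k}\Big)\mathbf 1_{E_k}(y)$$

belongs to $\mathfrak P$. The drifts $a_0^*,a_1^*$ of $p_0,p_1$ satisfy

$$|a_1^*(q(\xi_0))-a_0^*(q(\xi_0))|\ge c\sigma\sum_kI_k\gamma_k .$$

Moreover, with sums over the $k$ such that $\gamma_k>0$,

$$\mathrm{KL}(p_1\|p_0)\le C\sigma^2\sum_k\frac{v_k\gamma_k^2h_k^d}{w_k},\qquad \mathrm{TV}(p_1,p_0)\le C\sum_kv_k\gamma_k .$$

*Proof.* For each $y$, the perturbation is supported inside $B$, has integral zero in $\xi$, and has Hölder norm at most $C\sigma$. On $B\times E_k$ it is bounded by $C\sigma w_k$. It thus changes the mass of shell $k$ by at most $C\sigma\pi_k$, and the marginal density by at most $C\sigma$. By (9) and the slack of $p_0$, it follows that $p_1$ is a density in $\mathfrak P$ for small $c_1$.

The total variation bound is immediate. The other divergence bound follows from (9) and $\mathrm{KL}(p_1\|p_0)\le\int(p_1-p_0)^2/p_0$.

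Let $q=q(\xi_0)$, and let $z$ be the value of $g_2/g_1$ at $q$ under $p_0$. By Lemma A.1(iv), $|z|\le C$. Under $p_1$,

$$\frac{g_2}{g_1}-z=\frac\sigma{g_1}\sum_k\gamma_k\int_{E_k}(y-z)\,\mathsf s(y)F_q(y)\,dy,\qquad 0<g_1\le C .$$

Choose the coordinate $i$ that maximizes $\sum_k\gamma_k\int_{E_k}|y_i-z_i|F_q$, and put $\mathsf s(y)=\operatorname{sign}(y_i-z_i)$. By Lemma A.1(iii), the displayed vector has norm at least

$$c\sigma\sum_k\gamma_k\frac{S_k}{r_k}\int_{E_k}|y-z|\,dy .$$

The last integral is at least $cr_kv_k$. For large $k$ this holds because $|y-z|\ge r_k/4$ on $A_k$. For each of the finitely many other $k$, the integral is a positive continuous function of $z$ on a compact set. ∎

### F.2 Proof of Theorem 4.7

Take $\varepsilon=\varepsilon_M$, $\mu=\mu_\varepsilon$, $\gamma_k=\gamma_k(\mu)$ and $h_k=\gamma_k^{1/\beta}$, ignoring shells with $w_k=0$. By (5), $\sum_kI_k\gamma_k\ge\omega(\varepsilon)/2$. Since $\gamma_kh_k^d=\gamma_k^{1/b}\le S_kw_k/\mu$,

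$$\sum_k\frac{v_k\gamma_k^2h_k^d}{w_k}\le\frac{\Phi(\mu)}\mu=\varepsilon.\tag{10}$$

As $w_k/v_k$ is bounded, (10) implies $h_k\le\bar h:=C\varepsilon^{1/(2\beta+d)}$ for every $k$. For large $M$, $\bar h\le h_0$. Let $J'=\min\{k:S_k\ge M^2\}$, which is of order $\log M$. One of the following two cases occurs.

**Case 1: $\sum_{k>J'}I_k\gamma_k\ge\omega(\varepsilon)/4$.** Apply Lemma F.1 at $\xi_0=\xi^*$, with $\sigma=c_1$, using only the shells $k>J'$. The drifts differ by at least $c\,\omega(\varepsilon)$. The total variation distance between the sample laws is at most

$$CM\sum_{k>J'}\pi_k\le CM^{-1}\sum_kS_k\pi_k\to0 .$$

Le Cam's bound gives the claim.

**Case 2: $\sum_{k\le J'}I_k\gamma_k\ge\omega(\varepsilon)/4$.** Put $N=\lfloor\bar h^{-1/2}\rfloor$, so that $\log N\ge c\log M$. Since $B_\rho$ is connected and is not a point, for large $M$ it contains points $\xi_i$ with $|\xi_i-\xi^*|=2i\bar h$ for $1\le i\le N$. They are $2\bar h$-separated and lie within $2\bar h^{1/2}\le1/J'$ of $\xi^*$.

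Apply Lemma F.1 at each $\xi_i$, using only the shells $k\le J'$, to obtain densities $p_i$. For $j\ne i$ we have $p_j(\xi_i,\cdot)=p_0(\xi_i,\cdot)$. The drifts of $p_i$ and $p_j$ therefore differ by at least $c\sigma\omega(\varepsilon)$ at $q(\xi_i)$. By (10),

$$M\,\mathrm{KL}(p_i\|p_0)\le C\sigma^2\log M\le\tfrac14\log N$$

for a small fixed $\sigma$. Fano's bound gives the claim. ∎

### F.3 Proof of Corollary 4.8

The upper bound in (a) follows from Theorem 4.2 and Corollary 4.3.

For the lower bounds, use the uniform pivot $p_0=|B|^{-2}\mathbf 1_{B\times B}$ of [15]. With $h=\varepsilon_M^{1/(2\beta+d)}$ and $\xi_0\in B_\rho$, put

$$p_1=p_0+\sigma h^\beta\psi\Big(\frac{\xi-\xi_0}h\Big)\mathsf s(y)\mathbf 1_B(y).$$

The compatibility conditions give $p_1\in\mathfrak P_0$ for small $\sigma$ and large $M$. At $q=(s,0,\xi_0)$ we have $F_q\asymp1$ on $B$, and $\inf_z\int_B|y-z|\,dy>0$. With the choice of $\mathsf s$ made in Lemma F.1, the same computation gives

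$$D:=|a_1^*(q)-a_0^*(q)|\ge c\sigma\varepsilon_M^\alpha,\qquad M\,\mathrm{KL}(p_1\|p_0)\le C\sigma^2\log M .$$

The set $B_\rho$ contains at least $ch^{-d}$ centers that are $2h$-separated. Fano's bound proves (a), as in Case 2 above.

For (b), fix one center and let $E=\{|\tilde a(q)-a_0^*(q)|\ge D/2\}$. Markov's inequality gives $\mathbb P_0(E)\le M^{-(\alpha'-\alpha)}$ for large $M$. If $\sigma^2$ is small compared with $\alpha'-\alpha$, data processing gives $\mathbb P_1(E)\le1/2$. Outside $E$, the error under $p_1$ is at least $D/2$. The risk under $p_1$ is thus at least $D/4$. ∎

### F.4 Proof of Proposition 4.5

Work at the query $q(\xi^*)$, and put $n=Mh^d$. Since $S_k\pi_k$ is bounded and $v_k\ge1$, we have $\sum_kS_k^2\pi_k\le C\Theta<\infty$. The computations leading to (8) give, uniformly over $\mathfrak P$,

$$\mathbb E|\hat g_h^{\rm NW}-\mathbb E\hat g_h^{\rm NW}|^2\le\frac Cn,\qquad |\mathbb E\hat g_h^{\rm NW}-g|\le C\sum_kI_k\min(w_k,h^\beta).$$

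The last sum tends to zero with $h$. For small $h$, the vector $\mathbb E\hat g_h^{\rm NW}$ is therefore bounded, and its first coordinate is bounded below by a positive constant. Also $\mathcal B(h)\le\sum_kS_k\pi_k$. Let $C_0$ be a large constant.

**Case 1: $\mathcal B(h)\ge C_0n^{-1/2}$.** Apply Lemma F.1 at $\xi^*$, with $\sigma=c_1$, to one shell attaining $\mathcal B(h)$. Take $h_k=h$ and $\gamma_k=\min(w_k,h^\beta)$. The two drifts differ by at least $c\mathcal B(h)$.

Because $\int K\psi=0$, the mean of $\hat g_h^{\rm NW}$ is the same under both laws. Apply Chebyshev's inequality and the identity of Appendix B, with this mean in place of $g$. Under either law, with probability at least $1/2$, the estimate $\hat a_h^{\rm NW}$ lies within $C\mathcal B(h)/C_0$ of the same deterministic vector. That vector is at distance at least $c\mathcal B(h)/2$ from one of the two drifts. For large $C_0$ the claim follows.

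**Case 2: $\mathcal B(h)<C_0n^{-1/2}$.** Now $\mathcal B(h)\le C(1\wedge n^{-1/2})$. Fix a shell with $w_k>0$. Apply Lemma F.1 to it at $\xi^*$, with $\sigma=c_1$, $h_k=h_0$ and $\gamma_k=c'(1\wedge n^{-1/2})$. The drifts differ by at least $c\gamma_k$.

The estimator ignores pairs with $|X_s-\xi^*|>h$, so replace each such pair by a common symbol. For small $h$, that symbol has probability at least $1/2$ under $p_0$. The chi-square divergence between the two laws of a censored pair is then at most $C\gamma_k^2h^d$. The Kullback–Leibler divergence between the censored samples is at most $Cc'^2$, which is at most $1/2$ for small $c'$. Pinsker's inequality and Le Cam's bound finish the proof. ∎

## Appendix G. Computation of the examples

**Minimax rates.** For sub-Gaussian tails, $\Theta<\infty$. In the exponential and polynomial families, the $k$th term of $\Theta$ is, respectively, a constant times

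$$k^{1+b+\chi}e^{-b(\kappa-\kappa_1)k}\qquad\text{and}\qquad2^{-b(\kappa-\kappa_2)k}.$$

Corollary 4.3 gives the rows above the thresholds.

For the other rows, let $\varepsilon=\varepsilon_M$ and $\mu=\mu_\varepsilon$. By (5), $c\varepsilon^{\alpha-1}\le\mu\le C/\varepsilon$. Let $k_*$ be the first index with $S_kw_k^{-d/\beta}\ge\mu$. The successive ratios of this sequence are bounded and stay above a constant greater than one. Hence $k_*\asymp\log M$ and $S_{k_*}w_{k_*}^{-d/\beta}\asymp\mu$.

For $k<k_*$, the $k$th term of $\Phi(\mu)$ is $\mu^{-b}$ times that of $\Theta$. For $k\ge k_*$ it is $S_k\pi_k$, and these terms sum to at most a constant times the first of them.

At the threshold, $\mu^b\Phi(\mu)$ is therefore of order $k_*^{2+b+\chi}$ in the exponential case and $k_*$ in the polynomial case. Formula (5) gives the stated rates.

Below the threshold, the terms before $k_*$ grow geometrically, so $\Phi(\mu)\asymp S_{k_*}\pi_{k_*}$. The equation $\Phi(\mu)=\mu\varepsilon$ becomes

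$$\pi_{k_*}\asymp\varepsilon^bv_{k_*}^{1-b}.$$

In the exponential case, $\omega(\varepsilon)\asymp k_*\pi_{k_*}^{1-\vartheta/\kappa}$ and $v_{k_*}^{1-b}=k_*^\chi$. In the polynomial case, $r_{k_*}\asymp\varepsilon^{-b/(\kappa+d(1-b))}$ and $\omega(\varepsilon)\asymp r_{k_*}^{1-\kappa}$. These are the remaining rows.

**One bandwidth.** In the definition of $\mathcal B(h)$, take the first $k$ with $\pi_k\le h^\beta$ for exponential tails, and the first $k$ with $w_k\le h^\beta$ for polynomial tails. This gives $\mathcal B(h)\ge ch^{\beta'}$. It remains to note that

$$\max\{h^{\beta'},(Mh^d)^{-1/2}\}\ge M^{-\beta'/(2\beta'+d)} .$$

For sub-Gaussian tails, take the last $k$ with $\pi_k\ge h^\beta$. This gives $\mathcal B(h)\ge h^\beta e^{c\sqrt{\log(1/h)}}$ for small $h$. If $h\ge M^{-1/(4\beta+2d)}$, then $\mathcal B(h)\ge M^{-\alpha/2}$. Otherwise $\mathcal B(h)\ge Dh^\beta$ with $D=e^{c'\sqrt{\log M}}$, and

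$$\max\{Dh^\beta,(Mh^d)^{-1/2}\}\ge D^{d/(2\beta+d)}M^{-\alpha}.$$

This proves the bounds stated in Section 5.
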